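# The Price of the Graph Representation for k-Anonymity

Claude

*Autonomous unpublished manuscript*

**Abstract**

The forest algorithm of Aggarwal et al. $k$-anonymizes a table using only its *graph representation*, which records the cost of making each pair of rows identical. We ask how good a partition can be chosen from this graph alone, and determine the answer up to an additive constant. Let $\theta=1-1/q$ for suppression over an alphabet of size $q$, and let $\theta=1$ for arbitrary alphabets and generalization hierarchies. No algorithm that sees only the graph has approximation ratio below $\theta k/2$, even with randomness and unlimited time. We give deterministic algorithms of this kind with ratio $\theta k/2+O(1)$ in unlimited time and $\theta k/2+O(\log k)$ in polynomial time. As $k$ grows, the latter improves the forest algorithm's guarantee of $3k-5$ by a factor tending to 6 in general and to 12 on binary tables. We also find the exact factor within which the graph determines the optimal cost. It is asymptotically twice the ratio for finding a solution, and equals $k/2$ on binary tables.

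**Keywords:** Anonymity, Approximation Algorithms, Graph Representation, Plotkin Bound

## 1. Introduction

A table of personal records can identify its subjects even after their names are removed. The $k$-Anonymity model (Samarati, 2001; Sweeney, 2002) guards against this by grouping the records into clusters of at least $k$, and hiding or coarsening entries until the records in each cluster look alike. The clusters should be chosen to lose as little information as possible.

A natural way to choose them is to compute the distances between records and then set the table aside. Aggarwal, Feder, Kenthapadi, Motwani, Panigrahy, Thomas, and Zhu (2005) obtained the approximation ratio $\max\{2k-1,3k-5\}$ in this way. They also noticed that this *graph representation* discards information. Consider the following two tables.

| Row | First table | Second table |
|---|---|---|
| 1 | 1 0 0 0 | 0 0 0 0 |
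| 2 | 0 1 0 0 | 0 1 1 0 |
| 3 | 0 0 1 0 | 1 0 1 0 |
| 4 | 0 0 0 1 | 1 1 0 0 |

In both, any two rows are at distance 2. Yet 4-anonymizing the first hides 16 entries, while the second needs only 12. Aggarwal et al. gave pairs of this kind whose costs differ by a factor of $k/4$, and offered them as a barrier to algorithms that use the graph.

Those tables have exactly $k$ rows, however. They have just one feasible partition, and every algorithm finds it. The examples show that the graph does not reveal what the best partition *costs*, and leave open how good a partition it lets us *find*. We answer that question here. The two tasks turn out to have different prices.

Other work has mostly used more than the graph. Meyerson and Williams (2004) gave ratio $O(k\log k)$ in time exponential in $k$. Park and Shim (2007), Gionis and Tassa (2009), and Kenig and Tassa (2012) obtained $O(\log k)$ from the costs of large sets of rows, in time that is not polynomially bounded when $k$ is part of the input. Liang and Yuan (2013) gave ratio $m$ for suppression with $m$ columns. The case $k=2$ is solvable in polynomial time (Blocki and Williams, 2010), while $k=3$ is APX-hard on binary tables (Bonizzoni, Della Vedova, and Dondi, 2007). To our knowledge, $3k-5$ is still the best published guarantee in terms of $k$ alone, for large $k$, with running time polynomial in both $k$ and the size of the table.

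## 2. Model and Results

Let $V$ be the set of $n$ rows, where $n\ge k\ge2$. For $S\subseteq V$, let $c(S)$ be the cost per row of making the rows of $S$ identical. Under suppression, $c(S)$ is the number of columns that are not constant on $S$. Under generalization, attribute $j$ has a hierarchy of $l_j$ levels and contributes $h/l_j$, where $h$ is the lowest level at which the values in $S$ coincide.

A solution is a partition of $V$ into clusters of size at least $k$, and its cost is $\sum_S|S|\,c(S)$. The least cost is $OPT$. Splitting a cluster never increases the cost, so some optimal solution has all cluster sizes at most $2k-1$.

For an integer $q\ge2$, let $\mathcal T_q$ be the class of suppression instances over an alphabet of size $q$. Let $\mathcal T_\infty$ be the class of all instances, with arbitrary alphabets and hierarchies. Put $\theta=1-1/q$, with $\theta=1$ for $q=\infty$, so that $1/2\le\theta\le1$.

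The graph of a table is the complete graph on $V$ with edge lengths $d(u,v)=c(\{u,v\})$. A *graph algorithm* receives this graph, together with $k$, $q$ and the number of columns, and returns a solution. Let $\rho_q(k)$ be the infimum of the approximation ratios of graph algorithms on $\mathcal T_q$. Here running time is unrestricted, and a randomized algorithm is judged by its expected cost. Our main result is
$$\frac{\theta k}{2}\ \le\ \rho_q(k)\ \le\ \frac{\theta k}{2}+O(1).$$
We also attain $\theta k/2+O(\log k)$ deterministically in polynomial time. Thus $k/4$ is indeed the right leading term for binary tables. In contrast, the best factor for estimating $OPT$ from the graph is $\theta k+O(1)$, and we compute it exactly.

All hidden constants are absolute. Those in the algorithmic bounds are large, so the polynomial-time improvement over $3k-5$ is asymptotic.

The algorithms use three properties of $c$. Aggarwal et al. used the second in their algorithm for binary 3-Anonymity. The third is the count behind the bound of Plotkin (1960).

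**Observation 1**

*(a) The function $c$ is monotone, and $c(S\cup S')\le c(S)+c(S')$ whenever $S\cap S'\ne\emptyset$. In particular, $d$ satisfies the triangle inequality, and $S$ has diameter at most $c(S)$.*

*(b) A closed walk that visits every row of $S$ has length at least $2c(S)$.*

*(c) Summing over ordered pairs, $\sum_{u,v\in S}d(u,v)\le\theta|S|^2c(S)$.*

**Proof** Say that a partition of $V$ *splits* $S$ if $S$ meets more than one part. Then $c(S)$ is the total weight of the partitions that split $S$ in a fixed weighted family. For suppression, take one partition of weight 1 per column. For generalization, take one of weight $1/l_j$ for each level $0,\dots,l_j-1$ of attribute $j$. It therefore suffices to consider one partition.

Monotonicity is clear, and a partition that splits the union of two intersecting sets splits one of them. If it splits $S$, a closed walk through $S$ changes parts at least twice. Finally, if it has at most $q$ parts, then by convexity at least $|S|^2/q$ ordered pairs from $S$ lie in a common part. ■

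Section 3 proves the lower bound, and Section 4 gives the polynomial-time algorithm. Section 5 removes the logarithmic term when time is unlimited. Section 6 treats estimation, and Section 7 lists open questions.

## 3. Lower Bound for Graph Algorithms

**Theorem 2** *For every $k\ge2$ and $2\le q\le\infty$, we have $\rho_q(k)\ge\theta k/2$. Moreover, for fixed $\varepsilon\in(0,1/2)$ and sufficiently large $k$, binary tables of size polynomial in $k$ already force every graph algorithm to have ratio at least $(1-\varepsilon)^3k/4$.*

We build $D$ tables with one common graph. The rows form a sparse subset of a $D$-dimensional grid, and in the $i$th table the lines in direction $i$ make cheap clusters. The algorithm cannot tell which direction is the cheap one. In a full grid it could use small subgrids instead, so we first eliminate almost all such alternatives.

Write $[A]=\{1,\dots,A\}$. For $Y\subseteq[A]^D$, let $\nu_j(Y)$ be the number of distinct values in coordinate $j$, and put
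$$\nu(Y)=\sum_{j:\ \nu_j(Y)\ge2}\nu_j(Y).$$

**Lemma 3** *Let $D\ge2$, $1\le p<k$ and $A\ge2$ be integers. Put $\lambda=8(k+D\ln A)$ and suppose that $A\ge\lambda$. There is a set $V\subseteq[A]^D$ such that:*

*(i) every axis-parallel line contains at least $k$ points of $V$;*

*(ii) the fraction of points of $V$ lying in some $k$-set $Y\subseteq V$ with $\nu(Y)\le k-p$ is at most*
$$\eta=\frac{2(k^D\lambda)^k}{A^{p+1}}.$$

**Proof** Include each grid point independently with probability $\lambda/A$. By the Chernoff bound, the probability that some line receives fewer than $\lambda/2$ points is at most $DA^{D-1}e^{-\lambda/8}\le D/A\le1/4$. Otherwise (i) holds, and $|V|\ge kA^{D-1}$.

Call a $k$-set $Y$ *bad* if $\nu(Y)\le k-p$. A $k$-set with only one nonconstant coordinate has $\nu(Y)=k$. Hence a bad set has at least two, and so $\sum_j\nu_j(Y)\le k-p+D-2$.

To specify a bad set, order its points, choose which of them agree in each coordinate, and then choose the values. This gives at most $k^{kD}A^{k-p+D-2}$ possibilities. Each lies in $V$ with probability $(\lambda/A)^k$. By Markov's inequality, with probability at least $1/2$, the set $V$ contains at most $2(k^D\lambda)^kA^{D-2-p}$ bad sets. Both events hold together with positive probability. Each bad set has $k$ points, so (ii) follows. ■

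**Proof of Theorem 2** Let $q$ be finite. We use two encodings of the symbols in $[A]$, modeled on the two example tables of Aggarwal et al. In both, distinct symbols are at distance $\Delta=2\theta q^A$.

- The *compact code* has two columns for every function from $[A]$ to the alphabet. It has $\Delta/\theta$ columns in all.
- The *private code* gives each symbol $\Delta/2$ columns in which that symbol has a 1 and all others have a 0. A set of $s\ge2$ symbols is nonconstant on exactly $s\Delta/2$ columns.

Take $V$ from Lemma 3. Form table $T_i$ by encoding coordinate $i$ with the compact code and every other coordinate with the private code. These $D$ tables have the same number of columns. They also have the same graph, namely $\Delta$ times the Hamming distance on $V$. Clustering along the lines in direction $i$ gives
$$OPT(T_i)\le|V|\Delta/\theta.$$

Fix any solution, and a row $v$ that lies in no bad set. Its cluster contains a $k$-set $Y\ni v$, and $\nu(Y)\ge k-p+1$. Each coordinate uses the private code in $D-1$ of the tables. Averaged over $i$, the cost of $v$ in $T_i$ is therefore at least $(1-1/D)(k-p+1)\Delta/2$.

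A graph algorithm has the same output distribution on all $D$ tables. On one of them its expected ratio is thus at least
$$(1-\eta)\left(1-\frac1D\right)\frac{\theta(k-p+1)}2. \tag{1}$$
Take $p=1$, let $A\to\infty$, and then let $D\to\infty$. This gives $\rho_q(k)\ge\theta k/2$. The case $q=\infty$ follows because $\mathcal T_\infty$ contains every $\mathcal T_q$.

For the second claim, take $q=2$, $D=\lceil1/\varepsilon\rceil$ and $p=\lceil\varepsilon k\rceil$. Let $A$ be the least power of two that is at least $k^{3D/\varepsilon}$. For large $k$ we have $\lambda\le k^2$ and $\eta\le2k^{-Dk}\le\varepsilon$, so (1) is at least $(1-\varepsilon)^3k/4$. As the compact code, use just the $A$ linear functions on $\mathbb F_2^{\log_2A}$. Now $\Delta=A/2$, the code still has $\Delta/\theta$ columns, and the argument is unchanged. The tables have at most $A^D$ rows and $DA^2$ columns. ■

## 4. Polynomial-Time Algorithm for General k-Anonymity

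Fix an optimal solution with cluster sizes between $k$ and $2k-1$. For a row $v$ in the optimal cluster $S$, let $\gamma(v)=c(S)$. Then
$$\sum_v\gamma(v)=OPT,\qquad \Gamma:=\sum_{S\text{ optimal}}c(S)\le\frac{OPT}{k}.$$
Let $N(v)$ consist of $v$ and its $k-1$ nearest neighbors, and let $r(v)$ be the largest distance from $v$ to a row of $N(v)$. The bound $r(v)\le\gamma(v)$, on which the forest algorithm rests, follows from Observation 1(a). The triangle inequality gives $r(u)\le r(v)+d(u,v)$.

**Idea Behind the Algorithm.** The target $\theta\cdot\frac12\cdot k$ has three factors. The factor $\theta$ comes from Observation 1(c): the rows of an optimal cluster $S$ can be strung together with steps of average length about $\theta c(S)$. The factor $\frac12$ comes from Observation 1(b), provided that these strings stay in small balls, so that closing them is cheap.

The factor $k$ requires clusters of size close to $k$, and these may not exist. For instance, an isolated group of $2k-1$ rows has to stay together. We therefore link nearby strings into components. A component with $\Omega(k^2)$ rows can be cut into clusters of size $k+O(1)$. A smaller component yields few clusters, so it cannot scatter an optimal cluster widely, and we bound its cost directly against the optimum.

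Throughout, we use the constants
$$a=100,\qquad L=64(4a+1),\qquad b=32(L+8).$$

**Definition 4 (Threading)** *A* thread *of level $t_Q>0$ is a nonempty sequence $Q$ of distinct rows, with a center $z_Q\in V$, such that $r(z_Q)\le2t_Q$ and*
$$r(v)/2\le t_Q\le a\,r(v),\qquad d(z_Q,v)\le2t_Q\qquad\text{for all }v\in Q.$$
*Its length $\operatorname{len}(Q)$ is the sum of the distances between consecutive rows. Its* overrun *is*
$$\operatorname{ov}(Q)=\max\{0,\ \operatorname{len}(Q)+bt_Q-|Q|t_Q\}.$$
*A* threading *is a family of disjoint threads. Rows in no thread are* strays. *The level $t(v)$ of a row is $t_Q$ if $v\in Q$, and $a\,r(v)$ if $v$ is a stray.*

A center need not belong to its thread. Every row satisfies $t(v)\le a\,r(v)\le a\gamma(v)$. We measure a threading by
$$\Phi=\sum_vt(v)+2\sum_Q\operatorname{ov}(Q),\qquad \Psi=\sum_v\max\{t(v),\theta\gamma(v)\}.$$

**Outline of the Algorithm:**

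1. Find a threading in which $\Phi$ and $\Psi$ are at most $\theta\,OPT+O(\Gamma\log k)$.
2. Turn it into a solution of cost at most $(k/4+O(1))(\Phi+\Psi)$.

### 4.1 Algorithm for Producing a Threading

A row $v$ is *available* at level $t>0$ if it is not yet in a thread and $r(v)/2\le t\le a\,r(v)$. The *gain* between distinct rows at this level is $g(u,v)=\max\{0,t-d(u,v)\}$.

**Algorithm THREAD**

Run one round for each integer power $t$ of $1+1/k$ that lies in some interval $[r(v)/2,\,a\,r(v)]$, in increasing order. In round $t$, repeat the following trial until it fails for every available row $z$.

1. Let $U$ be the set of available rows within distance $2t$ of $z$.
2. While some row of $U$ has total gain less than $bt$ to the rest of $U$, discard it from $U$. If $U$ becomes empty, the trial fails.
3. Otherwise, start at any row of $U$. Move repeatedly to the nearest unvisited row of $U$, as long as there is one at distance less than $t$. The visited rows become a thread of level $t$ with center $z$.

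The analysis combines a heavy-path argument, of the kind studied by Bondy and Fan (1989), with the harmonic accounting familiar from greedy set cover (Chvátal, 1979).

**Lemma 5** *Algorithm* THREAD *runs in polynomial time, and its threading satisfies $\Phi\le\Psi\le\theta\,OPT+O(\Gamma\log k)$.*

**Proof** A row is available in $O(k)$ rounds. The available set only shrinks during a round, so a failed trial need not be repeated in that round. At most $n$ trials succeed. Hence there are $O(kn)$ trials, each taking $O(n^2)$ operations on numbers of polynomial bit length.

*Every overrun is zero.* Suppose Step 3 visits $v_1,\dots,v_s$. Every row of $U$ with positive gain to $v_s$ has been visited. For $i<s$, the row $v_s$ was a candidate when the walk left $v_i$, so $g(v_i,v_{i+1})\ge g(v_i,v_s)$. The gains along the walk therefore sum to at least $bt$. Thus $\operatorname{len}(Q)\le(s-1)t-bt$ and $\operatorname{ov}(Q)=0$. It follows that $\Phi\le\Psi$.

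*Few rows have high levels.* Fix an optimal cluster $S$ and write $c=c(S)$. If $c=0$, its rows contribute nothing to $\Psi$. Otherwise put $f=2b+1$, take an integer $j\ge2f$, and let $t$ be the least power of $1+1/k$ with
$$t\ge\frac{\theta c}{1-f/j}.$$
Then $t\ge c/2$ and $j(t-\theta c)\ge ft$. We claim that fewer than $j$ rows of $S$ end with level greater than $t$.

Suppose that $W$ is a set of $j$ such rows. Each $v\in W$ satisfies $r(v)/2\le c/2\le t<t(v)\le a\,r(v)$. So round $t$ is run, and all of $W$ is still available when it ends. By Observation 1(c), the total gain over unordered pairs in $W$ is at least
$$\frac{j(j-1)t-\theta cj^2}{2}=\frac j2\bigl(j(t-\theta c)-t\bigr)\ge jbt.$$
If we applied Step 2 to $W$ alone, each discarded row would remove less than $bt$ of this gain. Some nonempty $W'\subseteq W$ would therefore remain, in which every row has total gain at least $bt$.

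Now take any $z\in W$. The trial at $z$ starts with $W\subseteq U$, since $W$ has diameter at most $c\le2t$. It never discards a row of $W'$, so it succeeds. This contradicts the end of the round and proves the claim.

Consequently, for $j\ge2f$, the $j$th largest value of $\max\{t(v),\theta c\}$ on $S$ is at most $\theta c(1+1/k)(1+2f/j)$. For $j<2f$ it is at most $ac$. As $|S|<2k$, these values sum to at most $\theta c|S|+O(c\log k)$. Summing over $S$ completes the proof. ■

### 4.2 Algorithm to Assemble Threads into Clusters

This step accepts any threading. A *piece* is a thread or a single stray, and a stray is its own center. Step 1 below is a standard filtering rule from facility location (see Mettu and Plaxton, 2003).

**Algorithm ASSEMBLE**

1. Scan the rows in nondecreasing order of $r$. If an earlier *hub* lies within distance $4r(v)$ of $v$, let $h(v)$ be such a hub. Otherwise make $v$ a hub and put $h(v)=v$.
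2. Form a graph $H$ with a node for every piece and an additional node for every hub. A hub node is centered at the hub and holds no rows. The length of an edge is the distance between the centers of its ends. Join:

   A. each piece with center $z$ to $h(z)$;

   B. each hub $h$ to every piece that meets $N(h)$;

   C. any two threads $Q,Q'$ with $d(z_Q,z_{Q'})\le L\min\{t_Q,t_{Q'}\}$.
3. In each component of $H$, take a rooted spanning tree and list its pieces in preorder. Concatenate their rows, keeping each thread in order. If there are $M$ rows, cut the list into $\lfloor M/k\rfloor$ consecutive *blocks* whose sizes differ by at most one. Output the blocks as clusters.

**Lemma 6** *Every component holds at least $k$ rows, and $\sum_{\text{hubs }h}r(h)\le4\,OPT/(3k)$. The spanning tree of a component has length*
$$w\le(L+8)\sum_{\text{threads }Q}t_Q+6\sum_{\text{strays }v}r(v)+10a\sum_{\text{hubs }h}r(h), \tag{2}$$
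*where the sums range over that component.*

**Proof** By rules A and B, each component contains a hub $h$ and all the rows of $N(h)$.

The sets $N(h)$ of distinct hubs are disjoint. Otherwise the later hub $h$ would lie within $2r(h)$ of the earlier one. We next show that
$$\tfrac34r(h)\le r(u)\le2r(h)\qquad\text{for every hub }h\text{ and }u\in N(h). \tag{3}$$
The upper bound follows from $r(u)\le r(h)+d(u,h)$. If the lower bound failed, $h(u)$ would be a hub earlier than $h$, at distance at most $r(h)+4r(u)\le4r(h)$ from it. This is impossible. Disjointness and (3) give $k\sum_hr(h)\le\frac43\sum_ur(u)\le\frac43OPT$.

Charge each tree edge of type A to its piece. It has length at most $8t_Q$ for a thread $Q$, and at most $4r(v)$ for a stray $v$.

Charge every other tree edge to its end farther from the root, so that each node receives at most one of them. An edge of type C has length at most $L$ times the level of either end. An edge of type B from $h$ to a stray $u$ has length at most $r(h)\le\frac43r(u)$. An edge of type B from $h$ to a thread $Q$ containing $u\in N(h)$ has length at most
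$$r(h)+2t_Q\le\tfrac43r(u)+2t_Q\le5t_Q\le5a\,r(u)\le10a\,r(h).$$
Adding the charges gives (2). ■

**Lemma 7** *For any threading, Algorithm* ASSEMBLE *returns, in polynomial time, a solution of cost at most $(k/4+O(1))(\Phi+\Psi)$.*

**Proof** The running time is clearly polynomial. A component with $B$ blocks has at most $Bk+k-1$ rows, so its block sizes lie between $k$ and $k+\lceil(k-1)/B\rceil<2k$. Put $\kappa=32(2a+1)$. Call the component *large* if $B\ge k/\kappa$, and *small* otherwise. Blocks of large components have size at most $k+\kappa$.

For a block $X$, let $Z_X$ be the set of centers of the pieces that meet $X$. Let $\omega(X)$ be the sum of the distances between the centers of consecutive such pieces. Observation 1(a) gives $c(Z_X)\le\omega(X)$. Two consecutive pieces share at most one block, and the preorder list shortcuts a walk that traverses each tree edge twice. So within a component,
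$$\sum_Xc(Z_X)\le2w. \tag{4}$$
We will cover each block $X$ by $Z_X$ and further sets that meet $Z_X$. By Observation 1(a), $c(X)$ is at most the sum of the costs of these sets. We then multiply by the block size and distribute the result.

*Strays and hubs.* The strays of $X$ already lie in $Z_X$. Through (2) and (4), a stray $v$ accounts for at most $2k\cdot12r(v)\le\frac k4t(v)$. All the hubs together account for at most $40ak\sum_hr(h)=O(OPT)$.

*Threads in large components.* For each thread $Q$ meeting $X$, use the set $(Q\cap X)\cup\{z_Q\}$. By Observation 1(b), its cost is at most $\frac12\operatorname{len}(Q\cap X)+2t_Q$. A thread meets at most $|Q|/k+2$ blocks. Including its share of (4), the contribution of $Q$ to $\sum_Xc(X)$ is at most
$$\frac{\operatorname{len}(Q)}2+\frac{2|Q|t_Q}{k}+\bigl(4+2(L+8)\bigr)t_Q\ \le\ \left(\frac12+\frac2k\right)\bigl(|Q|t_Q+\operatorname{ov}(Q)\bigr),$$
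because $4+2(L+8)\le b/2$. After multiplication by $k+\kappa$, the thread accounts for at most
$$(k/2+O(1))\bigl(|Q|t_Q+\operatorname{ov}(Q)\bigr). \tag{5}$$

*Threads in small components.* Call a threaded row $v$, in any component, *tight* if $t(v)\ge\gamma(v)/64$, and *loose* otherwise. Suppose two tight rows of an optimal cluster $S$ lie in threads $Q$ and $Q'$. Then
$$d(z_Q,z_{Q'})\le2t_Q+c(S)+2t_{Q'}\le(4a+1)c(S)\le L\min\{t_Q,t_{Q'}\}.$$
By rule C, all the tight rows of $S$ lie in one component. If $S$ has tight rows, call that component its *home*.

Let $X$ be a block of a small component. For each loose row $v\in X$, with thread $Q$, use the set $\{v,z_Q\}$. This accounts for at most $2k\cdot2t(v)\le k\gamma(v)/16$.

For each optimal cluster $S$ with a tight row in $X$, choose one such row, with thread $Q$, and use the set $S\cup\{z_Q\}$. Its cost is at most $c(S)+2t_Q\le(2a+1)c(S)$. The cluster $S$ is used only by blocks of its home, and there are fewer than $k/\kappa$ of these. In total it accounts for at most
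$$2k\cdot\frac k\kappa\,(2a+1)c(S)=\frac{k^2c(S)}{16}\le\sum_{v\in S}\frac{k\gamma(v)}{16}.$$
We pay for this by charging a *home share* of $k\gamma(v)/16$ to every row $v$ of $S$, wherever that row lies.

Finally, through (2) and (4), a thread $Q$ in a small component accounts for at most
$$4k(L+8)t_Q=\frac k8\,bt_Q\le\frac k8\bigl(|Q|t_Q+\operatorname{ov}(Q)\bigr). \tag{6}$$

*Adding up.* Divide the terms $|Q|t_Q$ in (5) and (6) equally among the rows of $Q$. The charges to a row $v$ are then bounded as follows.

| Row | Direct charge | Home share |
|---|---|---|
| Stray | $\frac k4t(v)$ | $\frac k{16}\gamma(v)$ |
| Tight, small component | $\frac k8t(v)$ | $\frac k{16}\gamma(v)$ |
| Loose, small component | $\frac k8t(v)+\frac k{16}\gamma(v)$ | $\frac k{16}\gamma(v)$ |
| Loose, large component | $(\frac k4+O(1))t(v)+\frac k{256}\gamma(v)$ | $\frac k{16}\gamma(v)$ |
| Tight, large component | $(\frac k2+O(1))t(v)$ | $0$ |

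The fourth line uses $t(v)<\gamma(v)/64$. In the fifth, the home of the row's optimal cluster is large, so no share is due.

Since $\theta\ge1/2$, we have $\frac k8\gamma(v)\le\frac k4\theta\gamma(v)$. Every line therefore totals at most
$$(k/4+O(1))\bigl(t(v)+\max\{t(v),\theta\gamma(v)\}\bigr).$$
The overruns add $(k/2+O(1))\sum_Q\operatorname{ov}(Q)$. The hubs add $O(OPT)$, which is $O(\Psi)$ because $\Psi\ge\theta\,OPT$. The lemma follows. ■

**Theorem 8** *There is a deterministic graph algorithm, running in time polynomial in $k$ and the input size, whose approximation ratio on $\mathcal T_q$ is at most $\theta k/2+O(\log k)$ for every $2\le q\le\infty$.*

**Proof** Run THREAD and then ASSEMBLE. Both use only $d$ and $k$. By Lemmas 5 and 7, and since $\Gamma\le OPT/k$, the cost is at most
$$\left(\frac k2+O(1)\right)\left(\theta+O\!\left(\frac{\log k}{k}\right)\right)OPT=\left(\frac{\theta k}2+O(\log k)\right)OPT.\qquad■$$

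The algorithm does not use $q$. One procedure thus attains the optimal leading constant for every alphabet size.

## 5. Improved Bound with Unlimited Time

The logarithm in Theorem 8 comes entirely from the greedy choice of threads. An exhaustive search removes it.

**Theorem 9** *There is a deterministic graph algorithm, not required to run in polynomial time, with ratio at most $\theta k/2+O(1)$ on every $\mathcal T_q$. Hence $\rho_q(k)=\theta k/2+O(1)$.*

**Proof** Call a nonempty set $Q$ *even at level* $t>0$ if:

- $r(v)/2\le t\le a\,r(v)$ for every $v\in Q$;
- $Q$ has diameter at most $2t$;
- every nonempty $Q'\subseteq Q$ has an ordering of length at most $t|Q'|$.

With such an ordering, and any of its rows as center, $Q$ is a thread with $\operatorname{ov}(Q)\le bt$. Its nonempty subsets are even at the same level.

Among all threadings made of even sets, choose one that minimizes
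$$\Phi'=\sum_vt(v)+2b\sum_Qt_Q.$$
This is a finite search that uses only the graph, since each set that is even at some level has a least such level. Note that $\Phi\le\Phi'$.

Let $S$ be an optimal cluster with $c(S)>0$. We claim that every nonempty subset of
$$S^*=\{v\in S:\ a\,r(v)\ge\theta c(S)\}$$
is even at level $\theta c(S)$. The first two conditions follow from $\theta\ge1/2$, $r(v)\le c(S)$ and Observation 1(a). For the third, a random ordering of $Q'\subseteq S$ has expected length
$$\frac1{|Q'|}\sum_{u,v\in Q'}d(u,v)\le\theta c(S)|Q'|.$$

We compare the minimizer with two other threadings. The first consists of the nonempty sets $S^*$. In it every row, including every stray, has level at most $\theta\gamma(v)$. So the minimizer satisfies
$$\Phi\le\Phi'\le\theta\,OPT+2b\Gamma.$$

For the second, start from the minimizer and remove every row with $t(v)>\theta\gamma(v)$ from its piece. A row removed in this way from the optimal cluster $S$ lies in $S^*$, since $t(v)\le a\,r(v)$. Make the removed rows of each $S$ into one thread of level $\theta c(S)$. What remains of each old thread is empty or still even at its old level.

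This change lowers $\sum_vt(v)$ by exactly $\Psi-\theta\,OPT$, and raises $2b\sum_Qt_Q$ by at most $2b\Gamma$. By minimality,
$$\Psi\le\theta\,OPT+2b\Gamma.$$

Now apply ASSEMBLE to the minimizer. By Lemma 7, the cost is at most $(k/2+O(1))(\theta+2b/k)\,OPT$, which is $(\theta k/2+O(1))\,OPT$. Theorem 2 supplies the matching lower bound. ■

## 6. Estimating the Optimum from the Graph

Let $\sigma_q(k)$ be the least factor $\sigma$ for which some function $F$ of the graph satisfies $OPT\le F\le\sigma\cdot OPT$ throughout $\mathcal T_q$. The examples of Aggarwal et al. show that $\sigma_2(k)\ge k/4$.

Let $e_q(s)$ be the largest number of unordered pairs separated by a partition of $s$ items into at most $q$ parts. A balanced partition attains it. Filling the parts in rotation gives
$$e_q(s)=\sum_{i=1}^{s-1}\bigl(i-\lfloor i/q\rfloor\bigr), \tag{7}$$
where $\lfloor i/\infty\rfloor=0$.

**Theorem 10** *For every $k\ge2$ and $2\le q\le\infty$,*
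$$\sigma_q(k)=\frac{e_q(2k-1)}{2k-2}=\theta k+O(1).$$
*In particular, $\sigma_2(k)=k/2$ and $\sigma_\infty(k)=k-\frac12$.*

**Proof** The upper bound extends the averaging over cycles that Aggarwal et al. used for $k=3$. For a set $S$ of $s\ge2$ rows, let $\tau(S)$ be the sum of the distances over its unordered pairs. A random cyclic order of $S$ has expected length $2\tau(S)/(s-1)$. Also, each partition in the proof of Observation 1 separates at most $e_q(s)$ pairs of $S$, and none unless it splits $S$. Hence
$$c(S)\le\frac{\tau(S)}{s-1}\le\frac{e_q(s)}{s-1}\,c(S). \tag{8}$$
The terms of (7) are nondecreasing, so $e_q(s)/(s-1)$ is nondecreasing in $s$.

Let $F$ be the minimum of $\sum_S|S|\,\tau(S)/(|S|-1)$ over all solutions. The left side of (8) gives $F\ge OPT$. The right side, applied to an optimal solution with cluster sizes at most $2k-1$, gives the claimed upper bound on $F$.

For the lower bound, take $s=2k-1$ rows, so that the only solution is a single cluster. The first table has $s!$ columns, obtained by applying every permutation of the rows to one balanced column. All its distances equal
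$$\Delta=\frac{s!\,e_q(s)}{\binom s2}=2(s-2)!\,e_q(s),$$
and its cost per row is $s!$. The second table is the private code of Section 3 with the same $\Delta$. Its cost per row is $s\Delta/2=s!\,e_q(s)/(s-1)$. The graphs are identical, and constant columns can be added to equalize the widths. The ratio of the optima is $e_q(s)/(s-1)$, as required.

Finally, the $i$th term of (7) is within 1 of $\theta i$, which gives the asymptotic form. ■

By (8), a solution attaining $F$ costs at most $F$. So for every $k$ we also have the explicit bounds $\theta k/2\le\rho_q(k)\le\sigma_q(k)$.

## 7. Conclusion and further research directions

The graph representation allows one to find a $k$-anonymization within a factor $\theta k/2+O(1)$ of the optimum, and no graph algorithm can go below $\theta k/2$. The leading term is attainable in polynomial time. Estimating the optimal cost is asymptotically twice as lossy. An isolated group of $2k-1$ rows explains the difference: its cost is highly ambiguous, but it leaves the algorithm no choice to get wrong.

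We do not know whether a polynomial-time graph algorithm can avoid the additive $O(\log k)$. The term arises as it does in greedy set cover, so it may reflect a computational obstruction. It would also be useful to obtain the optimal leading constant with lower-order terms small enough for practical values of $k$, and to find $\rho_q(k)$ exactly in small cases such as $k=3$.
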